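# Probability Maximization with Several Random Linear Inequalities: The Exact Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract—** The probability that a two-sided random linear inequality holds can be maximized by convex programming when its coefficients are uniform on a symmetric convex body. We ask what remains possible when the body only has its centroid at the origin and $m$ inequalities must hold jointly. For each fixed $m$, the approximation threshold is an explicit constant $\alpha_m$, with $\alpha_1\approx0.939$, $\alpha_2\approx0.715$ and $\alpha_3\approx0.439$. For any centered log-concave law and any polytope of decisions, a randomized scheme attains each ratio below $\alpha_m$. Its running time is polynomial in the input size and in the reciprocal of a given lower bound on the optimal value. No ratio above $\alpha_m$ is attainable in polynomial time unless NP = RP. With independent rows the threshold is $\alpha_1^m$, and with a symmetric law every ratio below one is attainable. The constants come from a sharp bound on how much Gaussian noise can raise a log-concave density at its centroid. The running time analysis uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

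## I. INTRODUCTION

This paper concerns the problem

$$\max_{x\in X}\ f(x)\triangleq\operatorname{Prob}\{|\xi_j^Tx|\le1,\ j=1,\dots,m\},\tag{1}$$

where $X\subset\mathbb R^n$ is a polytope and the $\xi_j^T$ are the rows of a random matrix $\Xi\in\mathbb R^{m\times n}$. The matrix has mean zero and a log-concave density. The main example is the uniform distribution on a convex body $\mathcal K$ with centroid at the origin.

Bardakci, Lagoa and Shanbhag [3] (see also [2]) studied the case $m=1$, $\mathcal K=-\mathcal K$. There $1/f$ is convex [6], which leads to stochastic approximation schemes. Symmetry also underlies the convexity results in [17], [20]. Yet many unbiased perturbations are not symmetric; a centered simplex is the simplest example. Is symmetry only a convenience, or does its absence force a loss on every efficient algorithm? If it does, how large is the loss?

*Computational schemes:* The closest earlier work falls into three groups.

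*Convex and moment-based surrogates.* Conservative approximations need no symmetry [23], and sharp variance-based constraints for log-concave laws appear in [12]. For $m=1$, Fradelizi's bounds on central sections [11] imply that the decision of least variance attains a fraction $1/\sqrt6\approx0.408$ of the optimal value.

*Approximation schemes.* Moment matching gives approximation schemes for stochastic knapsack problems [9]. It relies on independence of the coefficients, which is absent in (1).

*Hardness.* A Gaussian chance constraint with risk level above $1/2$ encodes norm maximization, and so leads to an NP-hard problem [14, Prop. 12]. Norm maximization over polytopes is also hard to approximate [7]. We know of no matching upper and lower bounds for (1).

**Contributions.** Let $\Phi$ be the standard normal distribution function, and define

$$\beta_m\triangleq\max_{\sigma>0}\ e^{\sigma^2/2}\,\Phi\!\left(\frac m\sigma-\sigma\right),\qquad\alpha_m\triangleq\frac1{\beta_m}.\tag{2}$$

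1. Adding independent centered Gaussian noise to a centered log-concave vector in $\mathbb R^m$ multiplies its density at the origin by at most $\beta_m$. This is sharp (Theorem 1).
2. Fix $m$, and suppose that samples of $\Xi$ and a lower bound $\rho>0$ on the optimal value are available. Each ratio below $\alpha_m$ is attained in randomized time polynomial in the input size and $1/\rho$. The constant improves to $\alpha_1^m$ for independent rows and to $1$ for symmetric laws (Theorem 2).
3. Unless NP = RP, neither $\alpha_m$ nor $\alpha_1^m$ can be improved, even for uniform distributions on polytopes (Theorem 3).

The scheme solves polynomially many convex programs. Each nearly fixes the cumulants of $\Xi x$ of orders $3,\dots,k$ and bounds its covariance from above. The only thing it can miss is an additional Gaussian component, and finding that component is NP-hard. The degree of the polynomial depends on $m$ and on the accuracy, and is not explicit. The scheme is therefore a complexity result and is not meant for practical use.

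**Organization of paper.** Section II collects notation and quoted results. Section III formulates the problem and proves the density inequality. Section IV gives the scheme and the matching lower bound. Section V contains examples and Section VI concludes. Three lemmas are proved in the Appendix.

## II. NOTATION AND PRELIMINARY RESULTS

### A. Notation and Basic Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $Q\triangleq[-1,1]^m$, and let $\mathbf 1$ be the all-ones vector. A random vector is *centered* if its mean is zero. Gaussian vectors are always centered, and may be degenerate. The $\mathcal N(0,\sigma^2)$ density is $\varphi_\sigma$.

**Definition 1 (Log-concave vector):** A random vector $Y$ is log-concave if it has a density $p_Y$ whose logarithm is concave. We use the version that vanishes outside the interior of the support. It is continuous on that interior, which contains $\mathbb E Y$.

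**Definition 2 (Cumulants):** The $r$-th cumulant tensor $T_r$ of $Y$ is the $r$-th derivative at zero of $\Lambda(u)=\ln\mathbb Ee^{u^TY}$. Cumulants add over independent summands. Those of order $r\ge3$ vanish for Gaussian vectors.

**Definition 3 (Flattening):** For a tensor $T$ of order $a+b$ on $\mathbb R^d$, $\|T\|_{a|b}$ is its spectral norm as a $d^a\times d^b$ matrix.

### B. Preliminary Results

**Lemma 1:** Log-concavity is preserved by marginalization and convolution. A log-concave vector $Y$ in $\mathbb R^m$ satisfies $p_Y\le c_m(\det\operatorname{Cov}Y)^{-1/2}$, where $c_m$ depends only on $m$. A centered log-concave variable $\zeta$ with variance at most one satisfies $\operatorname{Prob}\{|\zeta|>t\}\le e^{1-t}$.

*Proof:* See Section 5 of [19].

**Lemma 2 (Meyer, Nazarov, Ryabogin, Yaskin):** If $p$ is a centered log-concave density on $\mathbb R^m$ and $\theta$ is a unit vector, then
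$$\int_0^\infty p(t\theta)\,dt\ge e^{-m}\int_{-\infty}^\infty p(t\theta)\,dt.$$

*Proof:* See [22].

**Lemma 3 (Kannan–Lovász–Simonovits inequality):** There is a universal constant $\kappa$ with the following property. If $\xi$ is log-concave with $\operatorname{Cov}\xi\preceq I$, then $\operatorname{Var}F(\xi)\le\kappa\,\mathbb E\|\nabla F(\xi)\|^2$ for every locally Lipschitz, square-integrable $F$.

*Proof:* See Theorem 1.1 in [5].

**Lemma 4:** Let $F_i$ be $d_1\times d_2$ matrices, let $g_i$ be independent standard normal variables, and set $v=\max\{\|\sum_iF_iF_i^T\|,\|\sum_iF_i^TF_i\|\}$. Then $\mathbb E\|\sum_ig_iF_i\|\le\sqrt{2v\ln(d_1+d_2)}$.

*Proof:* See Theorem 4.1.1 in [27].

**Lemma 5 (Label Cover):** For every $\nu>0$ there is a finite alphabet $\mathcal A$ for which the following is NP-hard. Given a bipartite graph with a relation $R_e\subset\mathcal A^2$ on each edge, distinguish the case where some vertex labeling satisfies all edges from the case where none satisfies more than a fraction $\nu$.

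*Proof:* See [1], [24].

## III. PROBLEM STATEMENT

**Problem 1:** Let $m$ be fixed, and let $\Xi$ be centered and log-concave as a vector in $\mathbb R^d$, where $d=mn$. Maximize $f(x)=\operatorname{Prob}\{\Xi x\in Q\}$ over a nonempty bounded rational polytope $X$.

The function $f$ is upper semicontinuous, so it has a maximizer $x^*$. Put $f^*=f(x^*)$. An algorithm *attains the ratio* $\theta$ if, with probability at least $2/3$, it returns $\hat x\in X$ with $f(\hat x)\ge\theta f^*$.

**Assumption 1:**

(i) An oracle returns independent samples of $\Xi$ to any requested number of bits.

(ii) An integer $\ell$ is given such that $X$ is described by at most $\ell$ bits and the eigenvalues of $\operatorname{Cov}\Xi$ lie in $[2^{-\ell},2^\ell]$.

(iii) A number $\rho\in(0,f^*]$ is given.

Part (iii) weakens the assumption in [3] that $f$ is bounded below on all of $X$.

**Remark 1:** For $m\ge2$, even symmetry does not give a convex problem. Let $\Xi\in\mathbb R^{2\times2}$ have independent entries, uniform on $[-1,1]$ on the diagonal and on $[-\frac14,\frac14]$ off it. On $[2,4]^2$ we have $f(x)=1/(x_1x_2)$. Thus $f(2,4)=f(4,2)>f(3,3)$, and $f$ is not quasi-concave.

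### A. Alternative formulation

Let $U$ be uniform on $Q$ and independent of $\Xi$, and put $Y_x\triangleq\Xi x+U$. This vector is centered and log-concave. Denote its density by $p_x$ and its covariance by $\Sigma(x)$. On the interior of the support, $p_x(y)=2^{-m}\operatorname{Prob}\{y-\Xi x\in Q\}$. Hence

$$f(x)=2^mp_x(0),\qquad\Sigma(x)=\operatorname{Cov}(\Xi x)+\tfrac13I.\tag{3}$$

Lemma 1 gives $\det\Sigma(x^*)\le4^mc_m^2/\rho^2$. Therefore

$$\tfrac13I\preceq\Sigma(x^*)\preceq LI,\qquad L\triangleq3^{m-1}4^mc_m^2/\rho^2.\tag{4}$$

If $Y$ is centered and log-concave and $G$ is an independent Gaussian vector, then $y\mapsto\mathbb Ep_Y(y-G)$ is a log-concave density of $Y+G$. Hence $p_{Y+G}(0)=\mathbb Ep_Y(G)$. We will show that the approximability of Problem 1 is governed by the following extremal problem.

**Problem 2:** Maximize $\mathbb Ep(G)/p(0)$ over all centered log-concave densities $p$ and all Gaussian vectors $G$ in $\mathbb R^m$.

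### B. Gaussian smoothing of centered densities

A symmetric log-concave density is largest at the origin, so noise cannot raise it there. In general $\max p\le e^mp(0)$ by [10], but this bound is far from the value of Problem 2. We need a version of Lemma 2 for projections; the analogue for convex bodies is due to Stephen and Zhang [26].

**Lemma 6:** Let $p(t,y)$ be a centered log-concave density on $\mathbb R\times\mathbb R^{m-1}$, and let $q(t)=\sup_yp(t,y)$. Then $\int_0^\infty q\le(e^m-1)\int_{-\infty}^0q$.

*Proof:* See Appendix.

**Theorem 1:** For every centered log-concave density $p$ and every Gaussian vector $G$ in $\mathbb R^m$,
$$\mathbb Ep(G)\le\beta_m\,p(0).$$
Equality holds for

$$p(y)=\prod_{j=1}^me^{-1-y_j}\,1_{\{y_j>-1\}},\qquad G=\frac{\sigma_m}{m}Z\,\mathbf 1,\tag{5}$$

where $Z$ is standard normal and $\sigma_m$ is a maximizer in (2).

*Proof:* Completing the square gives

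$$\int_{-\infty}^me^t\varphi_\sigma(t)\,dt=e^{\sigma^2/2}\,\Phi(m/\sigma-\sigma).\tag{6}$$

This quantity tends to $1$ as $\sigma\to0$, exceeds $1$ for small $\sigma>0$, and tends to $0$ as $\sigma\to\infty$. So the maximum in (2) is attained, and $\beta_m>1$.

Let $a$ be a supergradient of $\ln p$ at the origin, so that $p(y)\le p(0)e^{a^Ty}$ for all $y$. If $a^TG=0$ almost surely, then $\mathbb Ep(G)\le p(0)$. Otherwise, after a linear change of coordinates, we may assume that $a=e_1$ and that $G_1$ has variance $\sigma^2>0$.

Put $q(t)=\sup_{y'}p(t,y')/p(0)$. Then $q(t)\le e^t$, and Lemma 6 yields

$$\int_0^\infty q(t)\,dt\le e^m-1=\int_0^me^t\,dt.\tag{7}$$

Let $\Delta(t)=q(t)-e^t1_{\{t\le m\}}$. On $[0,m]$ we have $\Delta\le0$ and $\varphi_\sigma\ge\varphi_\sigma(m)$. On $(m,\infty)$ both inequalities are reversed. By (7),
$$\int_0^\infty\Delta\,\varphi_\sigma\le\varphi_\sigma(m)\int_0^\infty\Delta\le0.$$
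Since $\Delta\le0$ on $(-\infty,0)$ as well,
$$\frac{\mathbb Ep(G)}{p(0)}\le\int_{\mathbb R}q\,\varphi_\sigma\le\int_{-\infty}^me^t\varphi_\sigma(t)\,dt\le\beta_m.$$

For the pair (5), $p(G)/p(0)=e^{-\sigma_mZ}1_{\{-\sigma_mZ<m\}}$. Its mean is $\beta_m$ by (6). ∎

If both $p$ and the law of $G$ are products over the coordinates, the case $m=1$ gives the bound $\beta_1^m$. This bound is attained by the density in (5) with $G\sim\mathcal N(0,\sigma_1^2I)$. In particular, $\alpha_m\le\alpha_1^m$.

## IV. RANDOMIZED APPROXIMATION SCHEMES

### A. A cumulant-matching scheme

We first record that finitely many cumulants nearly determine the density at the centroid.

**Lemma 7:** For every $m$ and $\epsilon\in(0,1)$ there are an integer $k\ge3$ and a rational $\eta\in(0,\frac12]$ with the following property. Let $Y,Y'$ be centered log-concave vectors in $\mathbb R^m$ whose covariances are within $\eta$ of $I$ in spectral norm. If their cumulants of orders $3,\dots,k$ differ entrywise by at most $\eta$, then $p_{Y'}(0)\ge(1-\epsilon)p_Y(0)$.

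*Proof:* See Appendix.

The cumulants of $\Xi x$ are nonconvex polynomials in $x$. The next bound lets us fix them approximately by random convex constraints. Its case $a=1$ appears in [5], and the iterated use of a Poincaré inequality on polynomials follows [16].

**Lemma 8:** Let $\xi$ be centered and log-concave with $\operatorname{Cov}\xi\preceq I$. For $a,b\ge1$ and $r=a+b$, its cumulant tensor satisfies $\|T_r\|_{a|b}\le r!\,(4\kappa)^{r/2}$.

*Proof:* See Appendix.

Fix $\epsilon\in(0,\frac13)$, take $k,\eta$ from Lemma 7, and set $\delta=\eta/(4k2^k)$. The scheme has three steps.

**Step 1 (Estimation).** From samples, compute an invertible rational matrix $A$ and symmetric tensors $\hat T_3,\dots,\hat T_k$ such that $\xi\triangleq A\operatorname{vec}(\Xi)$ and its cumulants $T_r$ satisfy

$$(1-\delta)I\preceq\operatorname{Cov}\xi\preceq I,\qquad\|\hat T_r-T_r\|_F\le\delta.\tag{8}$$

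Polynomially many samples give (8) with probability at least $0.95$. Indeed, by Lemma 1, monomials of degree at most $k$ in standardized coordinates have bounded variance. Chebyshev's inequality and a union bound then control all their empirical means to any inverse polynomial accuracy. We take $A$ close to $\sqrt{1-\delta/2}$ times the inverse square root of the empirical second moment matrix. We obtain $\hat T_r$ from fresh samples, using that each cumulant is a fixed polynomial in the moments.

We can now write $\Xi x=M(x)^T\xi$ for a known linear map $M:\mathbb R^n\to\mathbb R^{d\times m}$. The matrix $\hat\Sigma(x)\triangleq M(x)^TM(x)+\frac13I$ satisfies

$$(1-\delta)\hat\Sigma(x)\preceq\Sigma(x)\preceq\hat\Sigma(x).\tag{9}$$

Define a seminorm on $\mathbb R^d$ by
$$\|v\|_*\triangleq\max_{3\le r\le k}\|\hat T_r(v,\cdot,\dots,\cdot)\|_{1|r-2}.$$

Apply Lemma 4 to the $d\times d^{r-2}$ matrices $F_i=\hat T_r(e_i,\cdot,\dots,\cdot)$. The two norms defining $v$ there equal $\|\hat T_r\|_{1|r-1}^2$ and $\|\hat T_r\|_{2|r-2}^2$. By Lemma 8 and (8), both are bounded in terms of $k$. Summing over $r$, a standard Gaussian vector $g$ in $\mathbb R^d$ satisfies

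$$\mathbb E\|g\|_*\le C_k\sqrt{\ln2d},\tag{10}$$

where $C_k$ depends only on $k$.

**Step 2 (Convex programs).** Set
$$\tau=\frac{2C_k\sqrt{\ln2d}}{\delta},\qquad J=\left\lceil3\cdot2^me^{2m\tau^2}\right\rceil,\qquad h=\left\lceil\frac{3m\sqrt L}{\delta}\right\rceil^{-1}.$$
Let $\mathcal W$ be the set of $m\times m$ matrices with entries in $h\mathbb Z\cap[-2,2]$. For each $W\in\mathcal W$, write $b_j(x)=M(x)We_j$ and repeat the following $J$ times. Draw independent vectors $g_1,\dots,g_m\sim\mathcal N(0,\tau^{-2}I_d)$, and solve

$$\min_{x\in X}\ \Psi(x)\triangleq\max\Big\{\lambda_{\max}\big(W^T\hat\Sigma(x)W\big)-1,\ \max_j\|b_j(x)-g_j\|_*\Big\}\tag{CM}$$

to additive accuracy $\delta$. Call the resulting points *candidates*.

The function $\Psi$ is convex, because $b_j$ is linear and
$$\lambda_{\max}(W^T\hat\Sigma(x)W)=\max_{\|u\|=1}\big(\|M(x)Wu\|^2+\tfrac13\|Wu\|^2\big).$$

**Step 3 (Selection).** Estimate $f$ at every candidate to within $\epsilon\alpha_m\rho$, using fresh samples. Return the candidate $\hat x$ with the largest estimate.

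The probability estimate in the next proof is the Gaussian shift argument behind the dual Sudakov inequality [18, Ch. 3]. Gaussian contractions play a related role in tensor decomposition [21].

**Proposition 1:** With probability at least $0.9$, there are a candidate $x$ and a Gaussian vector $G$ in $\mathbb R^m$ such that

$$2^m\,\mathbb Ep_x(G)\ge(1-\epsilon)f^*.\tag{11}$$

If the rows of $\Xi$ are independent, $G$ can be chosen with independent coordinates.

*Proof:* Condition on an outcome of Step 1 for which (8) holds.

*A good matrix.* By (4), $\|\Sigma(x^*)^{-1/2}\|\le\sqrt3$. Round the entries of this matrix toward zero to obtain $W\in\mathcal W$. Then $\|\Sigma(x^*)^{1/2}W-I\|\le\sqrt L\,mh\le\delta/3$. Hence $W$ is invertible and

$$\|W^T\Sigma(x^*)W-I\|\le\delta.\tag{12}$$

By (9), $W^T\hat\Sigma(x^*)W\preceq(1+3\delta)I$. In particular, $b_j^*\triangleq b_j(x^*)$ has norm at most $2$.

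*A good draw.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $B=\{v:\|v\|_*\le\tau\delta\}$. By (10) and Markov's inequality, $\gamma(B)\ge\frac12$. Since $B=-B$, every vector $a$ satisfies
$$\gamma(B+a)=e^{-\|a\|^2/2}\int_B\cosh(a^Tv)\,d\gamma(v)\ge\tfrac12e^{-\|a\|^2/2}.$$
Take $a=\tau b_j^*$. A single draw then satisfies $\|b_j^*-g_j\|_*\le\delta$ for all $j$ with probability at least $2^{-m}e^{-2m\tau^2}$. So one of the $J$ draws does, with probability at least $1-e^{-3}>0.95$.

For that draw $\Psi(x^*)\le3\delta$, and its candidate $x$ has $\Psi(x)\le4\delta$. Writing $b_j=b_j(x)$, we obtain

$$W^T\Sigma(x)W\preceq(1+4\delta)I,\qquad\|b_j\|\le2,\qquad\|b_j-b_j^*\|_*\le5\delta.\tag{13}$$

*Comparison of the laws.* Let $G'$ be an independent Gaussian vector with covariance $(1+4\delta)I-W^T\Sigma(x)W$. Set
$$Y=W^TY_{x^*},\qquad Y'=W^TY_x+G'.$$
Both vectors are centered and log-concave. Their covariances are within $4\delta\le\eta$ of $I$.

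For $3\le r\le k$, the summand $W^TU$ contributes equally to their cumulants, and $G'$ contributes nothing. The entries with indices $j_1,\dots,j_r$ therefore differ by
$$T_r(b_{j_1},\dots,b_{j_r})-T_r(b^*_{j_1},\dots,b^*_{j_r}).$$
Replacing $T_r$ by $\hat T_r$ changes this difference by at most $2^{r+1}\delta$. Now exchange the arguments one at a time. By the symmetry of $\hat T_r$ and (13), each exchange costs at most $5\delta\,2^{r-1}$. The total is at most $(2+5r/2)2^r\delta\le\eta$.

Lemma 7 gives $p_{Y'}(0)\ge(1-\epsilon)p_Y(0)$. Multiplying by $2^m|\det W|$ yields (11) with $G=W^{-T}G'$.

If the rows are independent, then $\Sigma(x^*)$, $W$ and $\Sigma(x)$ are diagonal, and so is $\operatorname{Cov}G$. ∎

**Theorem 2:** Consider Problem 1 under Assumption 1, with $m$ and $\epsilon\in(0,\frac13)$ fixed. The scheme runs in time polynomial in $n$, $\ell$ and $1/\rho$. It attains the ratio $(1-3\epsilon)\alpha$, where

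(i) $\alpha=\alpha_m$ in general;

(ii) $\alpha=\alpha_1^m$ if the rows of $\Xi$ are independent;

(iii) $\alpha=1$ if $\Xi$ and $-\Xi$ have the same law.

*Proof:* Take $x$ and $G$ from Proposition 1. In each case $\mathbb Ep_x(G)\le p_x(0)/\alpha$. In case (i) this is Theorem 1. In case (ii) it is the product bound stated after that theorem. In case (iii), $p_x$ is even and hence largest at zero. By (3) and (11), $f(x)\ge(1-\epsilon)\alpha f^*$.

By Hoeffding's inequality, $O((\epsilon\alpha_m\rho)^{-2}\ln(J|\mathcal W|))$ samples make all estimates in Step 3 accurate with probability at least $0.9$. Selection then loses at most $2\epsilon\alpha_m\rho\le2\epsilon\alpha f^*$. This proves the ratio.

For fixed $m$ and $\epsilon$, we have $|\mathcal W|=O(\rho^{-m^2})$ and $J=(2d)^{O(1)}$. The function $\Psi$ and its subgradients are computed from singular vectors of matrices of polynomial size. Its Lipschitz constant on $X$ is at most $2^{\operatorname{poly}(n,\ell)}$. The ellipsoid method, run in the affine hull of $X$, therefore solves (CM) to accuracy $\delta/2$ in polynomial time [13]. The remaining tolerance absorbs the rounding of the $g_j$ to polynomially many bits. ∎

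**Remark 2:** Lemma 3 enters only through the number of draws $J$. With Klartag's earlier bound $\kappa=O(\ln 2d)$ [15] in its place, the same proof gives the same ratios in quasi-polynomial time.

### B. A matching lower bound

Any gain from Gaussian noise can be turned into a hardness gap. The reduction encodes Label Cover as norm maximization, in the spirit of [4], [7].

**Proposition 2:** Fix the following data:

- a closed convex set $Q'\subset\mathbb R^m$;
- a full-dimensional rational polytope $\mathcal K_0\subset\mathbb R^{m\times n_0}$;
- a full-dimensional rational parallelepiped $D=-D\subset\mathbb R^m$.

Let $Y$ be the first column of a uniform point of $\mathcal K_0$. Let $G$ be an independent Gaussian vector with the covariance of the uniform law on $D$. Put
$$s=\operatorname{Prob}\{Y\in Q'\},\qquad c=\operatorname{Prob}\{Y+G\in Q'\},$$
and suppose $s>0$. Unless NP = RP, no randomized polynomial-time algorithm attains a fixed ratio $\theta>s/c$ for $\max_{x\in X}\operatorname{Prob}\{\Xi x\in Q'\}$. This holds even when $\Xi$ is uniform on some $\mathcal K_0\times D^N$ and the optimal value is at least $s/2$.

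*Proof:* Take an instance of Lemma 5 with vertex set $V$, where $\nu$ will be chosen small. By repeating all edges equally often, we may assume that there are $q^2$ edges for an integer $q\ge\nu^{-1/2}$.

Introduce variables $\mu_{u,a}$ for $u\in V$ and $a\in\mathcal A$, and variables $z_{e,a,b}$ for $e=(u,v)$ and $(a,b)\in R_e$. Impose
$$\mu\ge0,\qquad\sum_a\mu_{u,a}=1,\qquad0\le z_{e,a,b}\le\min\{\mu_{u,a},\mu_{v,b}\}.$$
Let $P\subset\mathbb R^N$ be the polytope of the vectors $w=q^{-1}(z,\mu/|V|)$. The second block of $w$ has squared norm at most $\nu$.

Since $z_{e,a,b}^2\le\mu_{u,a}\mu_{v,b}$, the number $\|z\|^2$ is at most the expected number of edges satisfied by labels drawn independently from $\mu$. There are therefore two cases.

- If no labeling satisfies more than a fraction $\nu$ of the edges, then $\|w\|^2\le2\nu$ on $P$.
- If some labeling satisfies all edges, its indicator vectors give a point $w\in P$ with $1\le\|w\|^2\le1+\nu$ and $\|w\|_\infty\le\sqrt\nu$.

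Let $X=\{e_1\}\times P\subset\mathbb R^{n_0+N}$, and let $\Xi$ be uniform on $\mathcal K_0\times D^N$. For $x=(e_1,w)$ we have $\Xi x=Y+\sum_iw_i\zeta_i$, where the $\zeta_i$ are independent and uniform on $D$. The objective equals
$$\mathbb EH\Big(\sum_iw_i\zeta_i\Big),\qquad H(y)\triangleq\operatorname{Prob}\{Y+y\in Q'\}.$$
The function $H$ is bounded, and it is continuous because $Y$ has a density.

Let $\nu\to0$. By Chebyshev's inequality, the objective tends to $s$ uniformly over all $w$ with $\|w\|^2\le2\nu$. By Lindeberg's theorem, it tends to $c$ uniformly over the vectors $w$ described in the second case.

Fix $\nu$ so small that the former values are at least $s/2$ and are smaller than $\theta$ times the latter. Taking $z=0$ shows that the optimal value is always at least $s/2$.

Run the algorithm; samples are easy to generate because $\mathcal K_0$ and $D$ are fixed. Accept if it returns a point of $X$ with $\|w\|^2>2\nu$. This never happens in the first case. In the second case it happens whenever the algorithm succeeds. Hence NP = RP. ∎

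**Theorem 3:** Fix $m\ge1$ and $\epsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm attains the ratio $\alpha_m+\epsilon$ for Problem 1, or the ratio $\alpha_1^m+\epsilon$ for its instances with independent rows. This holds under Assumption 1, with $\rho$ depending only on $m$ and $\epsilon$, and with $\Xi$ uniform on a centered product of simplices and parallelepipeds.

*Proof:* Let $Y_\infty$ have the density $p$ in (5), and let $G_\infty$ be an independent Gaussian vector. For the first claim, take $G_\infty$ as in (5) and $\alpha=\alpha_m$. For the second, take $G_\infty\sim\mathcal N(0,\sigma_1^2I)$ and $\alpha=\alpha_1^m$.

The density $p$ is bounded. It is continuous at zero and, almost surely, at $-G_\infty$. By bounded convergence,
$$\frac{\operatorname{Prob}\{RY_\infty\in Q\}}{\operatorname{Prob}\{RY_\infty+RG_\infty\in Q\}}\longrightarrow\frac{p(0)}{\mathbb Ep(G_\infty)}=\alpha\qquad(R\to\infty).$$
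Fix an integer $R$ for which the left side is below $\alpha+\epsilon$.

The simplex $S_r=\{y\in\mathbb R^r:y_i\ge-1,\ \sum_iy_i\le1\}$ has centroid zero. As $r\to\infty$, any fixed number of coordinates of a uniform point of $S_r$ converge in law to independent variables with density $e^{-1-t}1_{\{t>-1\}}$. For the first claim, take $\mathcal K_0=RS_{mn_0}$. For the second, take the product of $m$ copies of $RS_{n_0}$, one for each row. In both cases $Y$ converges in law to $RY_\infty$ as $n_0\to\infty$.

The covariance of $RG_\infty$ is a limit of covariances of full-dimensional rational symmetric parallelepipeds $D$. For the second claim these may be taken to be axis-parallel cubes, which keeps the rows of $\Xi$ independent.

Both $RY_\infty$ and $RY_\infty+RG_\infty$ have densities, so the probabilities of $Q$ converge. Thus $s>0$ and $s/c<\alpha+\epsilon$ for suitable $n_0$ and $D$. Apply Proposition 2 with $Q'=Q$. ∎

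## V. EXAMPLES

Table I gives rounded values of the thresholds. Its last row is the ratio that Proposition 1 would yield with the bound $\max p\le e^mp(0)$ in place of Theorem 1.

| $m$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Symmetric law | 1 | 1 | 1 | 1 |
| Centered, independent rows: $\alpha_1^m$ | 0.939 | 0.882 | 0.828 | 0.777 |
| Centered: $\alpha_m$ | 0.939 | 0.715 | 0.439 | 0.232 |
| $e^{-m}$ | 0.368 | 0.135 | 0.050 | 0.018 |

TABLE I: Approximation thresholds

As $m\to\infty$, we have $\alpha_m\sim\sqrt{2\pi e}\,m\,e^{-m}$. Indeed, in (6) the range $t\le m/2$ contributes at most $e^{m/2}$, and $\varphi_\sigma(t)\le1/(t\sqrt{2\pi e})$ for $t>0$. The choice $\sigma=m$ matches the resulting bound asymptotically.

**Example 1 (Centering is needed):** Let $m=n_0=1$, $Q'=D=[-1,1]$ and $\mathcal K_0=[1-t,2-t]$ for a small rational $t>0$. Then $s=t$, while $c$ stays bounded away from zero. By Proposition 2, no constant ratio is attainable without centering, unless NP = RP.

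**Example 2 (One-sided inequalities are harder):** Let $m=2$, $n_0=1$ and $Q'=\{y:y_1\le1,\ y_2\le1\}$. With $\lambda,\lambda'$ ranging over $[-1,1]$, take
$$\mathcal K_0=\{\lambda R(1,-1)+\lambda'(1,1)\},\qquad D=\{\lambda(1,-1)+\lambda'R^2(1,1)\}.$$
Then $0<s\le2/R$, and $c\to\frac12$ as $R\to\infty$. So two joint one-sided inequalities admit no constant ratio, even for symmetric bodies, unless NP = RP.

**Example 3 (High reliability):** The instances in Theorem 3 use thin slabs and have small optimal values. When $f^*$ is near one, the scheme loses much less. The function $H=2^mp_x$ is log-concave and at most one, so
$$H(y)+H(-y)\le1+H(y)H(-y)\le1+f(x)^2.$$
By (11), the candidate in Proposition 1 satisfies $f(x)^2\ge2(1-\epsilon)f^*-1$, whatever the value of $m$.

## VI. CONCLUSION

For a fixed number $m$ of two-sided inequalities with centered log-concave coefficients, and under Assumption 1, the approximation threshold is exactly $\alpha_m$ unless NP = RP. The loss occurs because a skewed law can benefit from extra variance, and maximizing variance is hard. Symmetry removes this benefit, and so permits ratios arbitrarily close to one even where convexity fails.

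We leave open whether the symmetric problem has a fully polynomial scheme for fixed $m\ge2$, and whether the dependence on $1/\rho$ can be made logarithmic.

## APPENDIX

*Proof (Lemma 6):* For $m=1$ this is Lemma 2 with $\theta=-1$. Let $m\ge2$. The set $\Omega=\{(t,y,s):p(t,y)>e^s\}$ is open and convex, and its fibers over fixed $(t,s)$ are bounded.

Replace each nonempty fiber by the open ball in $\mathbb R^{m-1}$ of the same volume, centered at zero. By the Brunn–Minkowski inequality, the radius is a concave function of $(t,s)$. The resulting set $\tilde\Omega$ is therefore convex. Hence
$$\tilde p(t,y)\triangleq\sup\{e^s:(t,y,s)\in\tilde\Omega\}$$
is log-concave, with the convention $\sup\emptyset=0$.

By the layer-cake formula, $\tilde p$ and $p$ have the same $t$-marginal. Since $\tilde p$ is radial in $y$, it is a centered density. A nonempty open fiber has positive volume, so $\tilde p(t,0)=q(t)$. Apply Lemma 2 to $\tilde p$ with $\theta=-e_1$. ∎

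*Proof (Lemma 7):* Suppose the claim fails. Then for each $k\ge3$ there is a pair $Y_k,Y_k'$ that satisfies the hypotheses with $\eta=1/k$, while $p_{Y_k'}(0)<(1-\epsilon)p_{Y_k}(0)$.

By Lemma 1, these vectors have uniformly bounded densities and uniformly exponential tails. Along a subsequence, both sequences converge in law and in all moments. The two limits are centered and have densities, finite exponential moments near zero, and identical cumulants. They therefore have the same law, with a density $p$.

If log-concave densities converge in law to a density, then the limit is log-concave and the convergence holds almost everywhere [8, Prop. 2]. The origin is interior to the support of $p$. Choose a simplex around the origin, within that interior, whose vertices are points of convergence of both sequences.

For large $k$, the functions $\ln p_{Y_k}$ and $\ln p_{Y_k'}$ are finite and concave on this simplex. They converge to $\ln p$ on a dense subset, and hence throughout its interior [25, Thm. 10.8]. Thus both densities at zero tend to $p(0)>0$, a contradiction. ∎

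*Proof (Lemma 8):* Let $\Lambda$ be the cumulant generating function of $\xi$, which is analytic near zero. Define the symmetric tensor-valued (Appell) polynomials $P_a$ by
$$e^{u^Ty-\Lambda(u)}=\sum_{a\ge0}\langle P_a(y),u^{\otimes a}\rangle.$$
Then $P_0=1$, and $\mathbb EP_a(\xi)=0$ for $a\ge1$. Differentiating in $y$ shows that, for every symmetric tensor $B$ of order $a$,
$$\partial_i\langle P_a,B\rangle=\langle P_{a-1},B(e_i,\cdot,\dots,\cdot)\rangle.$$
Lemma 3 and induction on $a$ give
$$\mathbb E\langle P_a(\xi),B\rangle^2\le\kappa^a\|B\|_F^2.$$
This extends to all tensors $B$, since symmetrization does not increase the Frobenius norm. By the Cauchy–Schwarz inequality, the $d^a\times d^b$ matrix $C_{ab}=\mathbb E[P_a(\xi)P_b(\xi)^T]$ satisfies $\|C_{ab}\|\le\kappa^{(a+b)/2}$.

Multiply the generating functions at $u$ and $v$, take expectations, and then take logarithms. As Taylor series at the origin,
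$$\Lambda(u+v)-\Lambda(u)-\Lambda(v)=\ln\Big(1+\sum_{a,b\ge1}\langle u^{\otimes a},C_{ab}v^{\otimes b}\rangle\Big).$$
Comparing the terms of degree $a$ in $u$ and degree $b$ in $v$ yields
$$\frac{\langle T_r,u^{\otimes a}\otimes v^{\otimes b}\rangle}{a!\,b!}=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\sum\big\langle u^{\otimes a},(C_{a_1b_1}\otimes\cdots\otimes C_{a_jb_j})\,v^{\otimes b}\big\rangle.$$
The inner sum runs over compositions $a=a_1+\dots+a_j$ and $b=b_1+\dots+b_j$ into positive parts. There are at most $2^r$ terms in all, and each Kronecker product has norm at most $\kappa^{r/2}$.

The powers $u^{\otimes a}$ and $v^{\otimes b}$ span the symmetric tensors of their orders, and $T_r$ is symmetric. So the $a|b$ flattening of $T_r/(a!\,b!)$ is the compression of the above combination of matrices to the symmetric tensors. Hence $\|T_r\|_{a|b}\le a!\,b!\,2^r\kappa^{r/2}\le r!\,(4\kappa)^{r/2}$. ∎
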